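\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{definition}[prop]{Definition}
\newenvironment{pf}{\par\indent{\bf Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact Asymptotics for the Missing Piece Syndrome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the peer-to-peer model of Hajek and Zhu, peers arrive empty, collect two or more pieces through random contacts with each other and with a seed, and leave when finished. The system is known to be stable if the ratio $\rho$ of arrival rate to seeding rate is below one, and unstable if it is above one. This paper sharpens both statements, for policies that transfer a useful piece whenever possible. If $\rho>1$ then, with probability one, all but $O(\log t)$ of the peers at time $t$ lack only one piece, which is eventually always the same, and the population grows at the arrival rate minus the seeding rate. If $\rho<1$, the equilibrium probability of $n$ peers is $\rho^n$ up to polynomial factors. Under a regularity condition on the seed, satisfied by random useful, rarest first, and sequential selection, this probability is $\kappa n^\gamma\rho^n(1+O(1/n))$ with an explicit exponent $\gamma$, uniformly as $\rho\uparrow1$. Thus policies with the same stability region can behave very differently. As $\rho\uparrow 1$, the mean population is asymptotic to $1/(1-\rho)$ under random useful selection, but stays bounded under rarest first if the peer contact rate is below an explicit threshold.
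\end{abstract}

\section{Introduction}

A peer-to-peer (P2P) system such as BitTorrent \cite{Cohen} cuts a file into pieces and lets the peers who want the file serve one another. A large population brings a large upload capacity, but that capacity is idle when the peers all hold the same pieces. Hajek and Zhu \cite{HZ} gave the name {\em missing piece syndrome} to the situation in which nearly all peers are waiting for the same last piece, and showed that it sets the limit of stability. In their model peers arrive at rate $\lambda$, contact each other at rate $\mu$, and are helped by a seed uploading at rate $U_s$. If $\lambda>U_s$ the population tends to infinity, and if $\lambda<U_s$ it has an equilibrium distribution with finite mean. The threshold depends neither on $\mu$ nor on which useful piece is selected at a contact.

That result leaves three natural questions.
\begin{itemize}
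\item {\em How does an unstable system diverge?} The proof in \cite{HZ} shows that the syndrome, once established, persists with positive probability. It does not exclude other routes to infinity.
\item {\em How likely is congestion in a stable system,} and what does a congested system look like?
\item {\em Does piece selection matter?} Rarest first and most abundant first selection have the same threshold, so a finer measure is needed to separate them.
\end{itemize}

This paper answers these questions for the same model, with $K\ge2$ pieces and any policy that selects useful pieces. If $\lambda>U_s$, the syndrome occurs with probability one, and the population is within $O(\log t)$ of the difference of two Poisson processes. If $\rho=\lambda/U_s<1$, the equilibrium probabilities decay at the geometric rate $\rho$, and the syndrome is again the cause of large populations. If the seed also treats a rare piece in a regular way (Definition \ref{def.profile}), the probability of $n$ peers is asymptotic to $\kappa n^\gamma\rho^n$. The exponent $\gamma$ is given in closed form; the constant $\kappa$ is not. The error bound is uniform as $\rho\uparrow1$, which gives heavy traffic limits as well.

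Section \ref{sec:model} states the model and the main proposition. Section \ref{sec:drift} proves two drift bounds that hold at every arrival rate. The two parts of the proposition are proved in Sections \ref{sec:unstable} and \ref{sec:stable}, using three lemmas from the appendix. Section \ref{sec:discussion} treats heavy traffic and compares policies.

The closest work is \cite{HZ}, from which we take the model and the terms one club, young peer, and infected peer. Zhu and Hajek \cite{ZH} extended the stability criterion, again with a finite mean as the conclusion, to peers that arrive with pieces or linger after finishing. One term of our Lyapunov function plays the role of the terms they add to allow for the buildup of upload capacity. Norros, Reittu, and Eirola \cite{NRE} proved that one piece almost surely becomes rare in a related unstable model with two pieces. Treating the one club as infinite and the other peers as a network of queues is an idea used heuristically in \cite[Section V-E]{HZ}, and by de Souza e Silva et al.\ \cite{SLMT} to estimate throughput. Here the error of that approximation is controlled. Other work, for example \cite{RPS}, gains stability by suppressing some useful transfers, which is outside our model. We know of no earlier determination of the equilibrium tail for the model of \cite{HZ}.

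Two features of the answer have precedents in other settings. Denisov, Korshunov, and Wachtel \cite{DKW} showed that slowly vanishing perturbations of a chain on $\mathbb{Z}_+$ add a correction factor to a geometric tail. McDonald \cite{McD} showed, for random walks in an orthant, that when one coordinate is large the others follow an exponentially twisted law. Their theorems are not used below.

\section{Model formulation and main result}\label{sec:model}

The parameters are an integer $K\ge2$ and positive rates $\lambda$, $\mu$, and $U_s$. Let $\rho=\lambda/U_s$. (For $K=1$ the model is an $M/M/1$ queue.)
\begin{itemize}
\item The set of pieces is ${\cal F}=\{1,\dots,K\}$. The {\em type} of a peer is the proper subset $c$ of $\cal F$ that it holds. The state $\x=(x_c)$ lists the number of peers of each type, and $N=\sum_cx_c$.
\item Empty peers arrive according to a Poisson process $A$ of rate $\lambda$. A peer departs when it gets its last piece.
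\item At the times of an independent Poisson process $S$ of rate $U_s$, the seed, which has type $\cal F$, contacts a uniformly chosen peer, if there is one.
\item Each peer contacts a uniformly chosen peer at rate $\mu$, in order to download.
\item When a type $c$ peer can download from a source of type $s\not\subset c$, it gets piece $j$ with probability $h_j(c,s,\x)$, where $h(c,s,\x)$ is a probability distribution on $s-c$. Any such $h$ is called a {\em useful policy}.
\end{itemize}
So the rate at which type $c$ peers obtain piece $j$ is
$$
\frac{x_c}{N}\Big(U_sh_j(c,{\cal F},\x)+\mu\sum_{s\not\subset c}x_sh_j(c,s,\x)\Big).
$$
Let $Q$ be the generator of the resulting Markov process $X$. The state space $\cal S$ consists of the states reachable from the empty state. The process is irreducible on $\cal S$, since the seed can empty the system. The result to be sharpened is the following.

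\begin{prop}[{\cite[Propositions II.1 and V.1]{HZ}}]\label{prop.HZ}
For any useful policy, $N_t\to\infty$ with probability one if $\lambda>U_s$. If $\lambda<U_s$, then $X$ is positive recurrent and $N$ has finite mean in equilibrium.
\end{prop}

{\em Club $j$} is the set of peers of type ${\cal F}-\{j\}$. Define the following functions of the state.
\begin{itemize}
\item $J$: the index of the largest club, with ties broken by smallest index. Club $J$ is {\em the one club}.
\item $Z$: the number of peers outside the one club. These peers are {\em young}. A young peer is {\em infected} if it holds piece $J$, and {\em normal} otherwise.
\item $Y_m$, $2\le m\le K$: the number of normal young peers that lack exactly $m$ pieces.
\item $I_m$, $1\le m\le K-1$: the number of infected peers that lack exactly $m$ pieces. Let $I=\sum_mI_m$.
\end{itemize}
A subscript $t$ indicates evaluation at $X_t$.

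\begin{definition}\label{def.profile}
The seed has {\em profile} $p=(p_2,\dots,p_K)\in[0,1]^{K-1}$ if there is a constant $C$ such that
$|h_J(c,{\cal F},\x)-p_{K-|c|}|\le CZ/N$
whenever $\x\in\cal S$ and $c$ is the type of a normal young peer in $\x$.
\end{definition}

Random useful selection has $p_m=1/m$. If $Z<N/2$, then $J$ is the unique rarest piece. Hence rarest first selection, based on the numbers of copies in the system, has $p_m=1$, and most abundant first has $p_m=0$. Sequential selection also has $p_m=0$, because only club $K$ can be occupied. The definition places no condition on transfers between peers.

For $\rho\le1$ let
\begin{equation}\label{eq.gamma}
\zeta=\frac1{2-\rho},\qquad b_m=\zeta^{m-1}+\sum_{k=1}^{m-1}\zeta^k,\qquad
\gamma=\frac{U_s}{\mu}\sum_{m=2}^K(1-p_mb_m).
\end{equation}
As $\rho$ goes from 0 to 1, $b_m$ increases from 1 to $m$. Let $\gamma_-$ and $\gamma_+$ be the values of $\gamma$ for $p\equiv1$ and $p\equiv0$, respectively. When there is an equilibrium distribution, let $\pi_n$ be the equilibrium probability that $N=n$, and let $P_n$ and $E_n$ denote equilibrium probability and expectation given $N=n$.

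\begin{prop}\label{prop.main}
Let $K\ge2$, and consider any useful policy.

(i) Suppose $\lambda>U_s$. For any initial state in $\cal S$, with probability one, $J_t$ is eventually constant,
$$
Z_t=O(\log t),\qquad\mbox{and}\qquad N_t=A_t-S_t+O(\log t).
$$
In particular, $N_t/t\to\lambda-U_s$ almost surely, and $(N_t-(\lambda-U_s)t)/\sqrt t$ converges in distribution to a centered normal law with variance $\lambda+U_s$. Also, $P\{I_t=0\}\to1$, and the law of $(Y_2,\dots,Y_K)$ at time $t$ converges to that of independent Poisson variables with mean $\lambda/\mu$.

(ii) Suppose $\lambda<U_s$. There are $\delta,C>0$ such that the following hold for $n\ge1$.
\begin{enumerate}
\item[(a)] $E_n[e^{\delta Z}]\le C$ and $P_n\{I\ge1\}\le C/n$. As $n\to\infty$, the law of $(Y_2,\dots,Y_K)$ under $P_n$ converges to that of independent Poisson variables with mean $U_s/\mu$.
\item[(b)] $\displaystyle\frac{\gamma_-}{n}-\frac C{n^2}\le\log\frac{\pi_n}{\rho\,\pi_{n-1}}\le\frac{\gamma_+}n+\frac C{n^2}$.
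\item[(c)] If the seed has profile $p$, then $\log\frac{\pi_n}{\rho\pi_{n-1}}=\frac\gamma n+O(n^{-2})$, and
\begin{equation}\label{eq.main}
\pi_n=\kappa\,n^\gamma\rho^n\big(1+O(1/n)\big)
\end{equation}
for some $\kappa$, not depending on $n$, with $C^{-1}\le\kappa/\pi_0\le C$.
\end{enumerate}
For any $\lambda_0\in(0,U_s)$, the constants $\delta$, $C$, and those implied by $O(\cdot)$ in (ii) can be chosen independently of $\lambda\in[\lambda_0,U_s)$.
\end{prop}

Here is an intuitive explanation. Two peers of different types can always make a transfer in at least one direction, so a large population quickly loses its diversity. If the common type lacks two or more pieces, the seed soon introduces a new piece, which spreads. Only a one club can last. While the club is large, the system resembles an $M/M/1$ queue served by the seed, and the young peers pass through $K-1$ infinite server stages on their way to the club. This suggests (i).

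A stable $M/M/1$ queue reaches a high level by behaving as though its arrival and service rates were exchanged. That accounts for the factor $\rho^n$ and for the mean $U_s/\mu$ in (ii). The power of $n$ comes from the seed's contacts with young peers, which occur at a rate of order $1/n$. Each such contact costs the club one departure. With probability $p_m$ it also creates an infected peer, who causes departures for a while, and these count for $b_m$ under the conditioning. The net loss is the term $1-p_mb_m$ in \eqref{eq.gamma}.

\section{Drift bounds at all arrival rates}\label{sec:drift}

From now on $K$, $\mu$, $U_s$, and the policy are fixed, and $\lambda$ lies in a compact interval $\Lambda\subset(0,\infty)$. The letters $C$ and $\epsilon$ denote positive constants that can change from line to line. Unless noted otherwise, they and the constants in $O(\cdot)$ do not depend on $\lambda\in\Lambda$, on the state, on $n$, or on the weight function $w$ used below. They may depend on auxiliary parameters such as $\delta$.

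Let $R=\sum_cx_c(K-1-|c|)$, and let $T=Z+R$. Then $T$ is the total number of pieces lacked by young peers, so $Z\le T\le KZ$. Since $Z$ is $N$ minus the size of the largest club, we have the following.
\begin{itemize}
\item An arrival increases $Z$ by one and $T$ by $K$. No other transition increases $Z$ or $T$.
\item A download by a young peer decreases $T$ by at least one. Indeed, $R$ decreases if the peer stays, and $Z$ decreases if it departs.
\end{itemize}

Let $M=N-\max_cx_c$, so that $M\le Z$. Let $D$ and $D'$ be the total rates at which young peers and one-club peers, respectively, download from peers. The number of ordered pairs of peers of different types is $N^2-\sum_c x_c^2$, which lies between $NM$ and $2NM$. At least half of these pairs allow a transfer. Also, one-club peers can download only from infected peers, and every infected peer can download from every one-club peer. Therefore
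\begin{equation}\label{eq.rates}
D'\le D,\qquad D\ge\mu M/4,\qquad D+D'\le2\mu M.
\end{equation}
In particular, the total transition rate is at most $\lambda+U_s+2\mu M\le C(1+Z)$.

\subsection{Comparison with an infinite one club}

Call a state {\em polarized} if $N\ge2Z+2$. A transition out of a polarized state cannot change $J$. Apart from arrivals, the transitions out of such a state are these.
\begin{enumerate}
\item A one-club peer gets piece $J$ and departs, at rate $(1-Z/N)(U_s+\mu I)$.
\item A young peer gets a piece other than $J$ from the one club, at rate $(1-Z/N)\mu$ per young peer.
\item A young peer downloads from the seed, at rate $U_s/N$ per young peer, or from another young peer, at rate at most $\mu Z/N$ per young peer.
\end{enumerate}
Dropping the third kind of transition and the factors $1-Z/N$ gives an operator $Q_0$ on functions $f(n,y,i)$, where $y=(y_2,\dots,y_K)$ and $i=(i_1,\dots,i_{K-1})$:
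\begin{align*}
Q_0f={}&\lambda[f(n+1,y+e_K,i)-f]+(U_s+\mu|i|)[f(n-1,y,i)-f]\\
&+\mu\sum_my_m[f(n,y-e_m+e_{m-1},i)-f]\\
&+\mu\sum_mi_m[f(n-\one_{\{m=1\}},y,i-e_m+e_{m-1})-f].
\end{align*}
Here $|\cdot|$ is the sum of the coordinates, $e_m$ is a unit vector (zero if $m$ is out of range), and $f$ is defined for $n\ge-1$. We regard $f$ and $Q_0f$ as functions on $\cal S$ by substituting $(N,(Y_m),(I_m))$. Let $d$ be the total departure rate, and let $\chi=(1+Z)^2/(1+N)$.

\begin{lemma}\label{lem.approx}
In every state,
\begin{gather}
|Qf-Q_0f|\le C\chi\max\{|f(n,y,i)|:|n-N|\le1,\ |y|+|i|\le Z+1\},\label{eq.approx}\\
|d-U_s|\le C(I+\chi).\label{eq.dcrude}
\end{gather}
In every polarized state,
\begin{equation}\label{eq.dfine}
d=U_s(1-Z/N)+\mu(I+I_1)+O(I\chi).
\end{equation}
\end{lemma}

\begin{pf}
In a polarized state, the rates dropped in defining $Q_0$ add up to at most $C\chi$, which gives \eqref{eq.approx}. The only young peers that can depart are those counted by $I_1$, so the list of transitions gives \eqref{eq.dfine} and \eqref{eq.dcrude}. In any other state, $1+N\le2(1+Z)$, so the total rates of $Q$ and $Q_0$ are themselves at most $C\chi$.
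\end{pf}

\subsection{A Lyapunov function for the young peers}

The next lemma says that large values of $Z$ do not persist, even when states are weighted by a rapidly growing function of $N$. Let $r=\max\{1,1/\rho\}$. Let
$$
\sigma(\delta)=2-e^{\delta/4}-e^{-3\delta/4}.
$$
This is positive on $(0,1]$, since $\sigma$ is concave, $\sigma(0)=0$, and $\sigma(1)>0$.

\begin{lemma}\label{lem.drift}
(a) There is $\delta_0\in(0,1]$ with the following property. For each $\delta\in(0,\delta_0]$ there is a function $V$, with $e^{\delta Z}\le V\le Ce^{K\delta Z}$, such that
$$
Q\big(w(N)V\big)\le-\epsilon\,w(N)V+Cw(N)
$$
for every positive $w$ satisfying $e^{-\delta/4}\le w(n+1)/w(n)\le re^{\delta/4}$ for all $n$.

(b) If $1<z<1/\rho$, then $E[z^N]<\infty$ in equilibrium.
\end{lemma}

\begin{pf}
Let $b=\min\{U_s,\min\Lambda\}$, so that $\lambda(r-1)\le U_s-b$. Select constants as follows.
\begin{itemize}
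\item Select $\delta_0\le 1$ so that $\lambda(re^{(K+1)\delta_0}-1)\le U_s-b/2$ for all $\lambda\in\Lambda$.
\item Select $\beta>0$ so that $U_se^{-\beta}\le b/4$.
\item Given $\delta\le\delta_0$, select an integer $L$ so that $\sigma(\delta)\mu L/4\ge U_s$.
\end{itemize}
For $|c|\le K-2$, let $a_c=\sum_{j\notin c}x_{c\cup\{j\}}$ be the number of peers one piece ahead of type $c$. Define
$$
\psi=\beta\sum_{c:|c|\le K-2}\frac{x_c}N(L-a_c)^+,\qquad V=e^{\delta T+\psi},\qquad F=w(N)V,
$$
with $\psi=0$ in the empty state. Since $0\le\psi\le\beta L$, the bounds on $V$ hold.

Suppose $N\ge2$. A transition multiplies $w(N)e^{\delta T}$ by a factor $\phi$. This factor is at most $re^{(K+1)\delta}$ for an arrival, $e^{-3\delta/4}$ for a download by a young peer, and $e^{\delta/4}$ for a download by a one-club peer. By \eqref{eq.rates}, the sum of rate times $(\phi-1)$ over all transfers between peers is at most
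\begin{equation}\label{eq.p2p}
D(e^{-3\delta/4}-1)+D'(e^{\delta/4}-1)\le-\sigma(\delta)\mu M/4.
\end{equation}
The change in $\psi$ is $\Delta+O(1/N)$, where $\Delta$ is the change computed with the fractions $x_c/N$ held fixed. Each $a_c$ changes by at most one, so $|\Delta|\le\beta$. The total transition rate is at most $C(1+M)$, so
\begin{equation}\label{eq.QF}
\frac{QF}F\le\sum_{\rm transitions}({\rm rate})\,(\phi e^\Delta-1)+\frac{C(1+M)}N.
\end{equation}

{\em Case 1: $M$ is large.} We can have $\Delta>0$ only if the downloading peer is counted by some $a_c$ with $a_c\le L$. There are at most $2^KL$ such peers, and each downloads at rate at most $U_s+\mu$. So \eqref{eq.p2p} and \eqref{eq.QF} give $QF/F\le C-\sigma(\delta)\mu M/4$. Fix $M_0$ such that this is at most $-1$ for $M\ge M_0$.

In the other two cases, $M<M_0$ and $N$ is large. Then the total transition rate is bounded, and one type $c$ has $x_c=N-M$.

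{\em Case 2: $|c|\le K-2$.} Up to $O(1/N)$, $\Delta$ is the change in $\beta(L-a_c)^+$. Peers counted by $a_c$ can get nothing from type $c$ peers, so their total download rate is $O(1/N)$. No other transition decreases $a_c$. The seed uploads to type $c$ peers at rate $U_s-O(1/N)$, and each such upload has $\phi\le1$ and increases $a_c$ by one. Hence
$$
\frac{QF}F\le U_s-\frac b2-U_s(1-e^{-\beta})\one_{\{a_c<L\}}-\frac{\sigma(\delta)\mu M}4+O(1/N).
$$
If $a_c\ge L$, then $M\ge L$. So, by the choice of $\beta$ and $L$, the right side is at most $-b/4+O(1/N)$ whatever the value of $a_c$.

{\em Case 3: $|c|=K-1$.} Now $Z=M<M_0$ and $\Delta=O(1/N)$, so
\begin{equation}\label{eq.case3}
\frac{QF}F\le\lambda\Big(e^{K\delta}\frac{w(N+1)}{w(N)}-1\Big)+U_s\Big(\frac{w(N-1)}{w(N)}-1\Big)+O(1/N).
\end{equation}

Thus $QF\le-\epsilon F$, except in Case 3 and in states with $N$ below some constant. In the exceptional states $Z$ is bounded, so $F$ and $|QF|$ are at most $Cw(N)$. This proves (a).

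For (b), fix $\lambda$ and take $w(n)=z^n$. Since $\lambda(z-1)+U_s(1/z-1)=(z-1)(\lambda-U_s/z)<0$, we can take $\delta$ so small that the right side of \eqref{eq.case3} is below a negative constant for large $N$. Then $QF\le-\epsilon F+C$ everywhere, with constants depending on $\lambda$ and $z$, and Lemma \ref{lem.moment} applies.
\end{pf}

\subsection{Factorial moments}

Both Poisson limits are identified by the same identities. For $\alpha=(\alpha_2,\dots,\alpha_K)\in\mathbb{Z}_+^{K-1}$, let $\varphi_\alpha(y)=\prod_my_m(y_m-1)\cdots(y_m-\alpha_m+1)$. Direct calculation gives
\begin{align}
\varphi_\alpha(y+e_K)&=\varphi_\alpha+\alpha_K\varphi_{\alpha-e_K},\label{eq.fac1}\\
\sum_my_m[\varphi_\alpha(y-e_m+e_{m-1})-\varphi_\alpha(y)]&=-|\alpha|\varphi_\alpha+\sum_{m<K}\alpha_m\varphi_{\alpha-e_m+e_{m+1}},\label{eq.fac2}
\end{align}
where terms with zero coefficient are omitted. The indices other than $\alpha$ on the right sides have smaller values of $\|\alpha\|=\sum_m(K+1-m)\alpha_m$, which allows induction. By the method of moments, if the mean of $\varphi_\alpha(Y)$ converges to $a^{|\alpha|}$ for every $\alpha$, then the law of $Y=(Y_2,\dots,Y_K)$ converges to that of independent Poisson variables with mean $a$.

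\section{Proof of the growth law if $\lambda>U_s$}\label{sec:unstable}

This section proves Proposition \ref{prop.main}(i). Fix $\lambda>U_s$ and the initial state. Constants may depend on both, and the constants in almost sure $O(\cdot)$ bounds may be random. All functions used here are bounded by $Ce^{CN}$, and $N_t\le N_0+A_t$, so Dynkin's formula applies to them. For a function $f$, write
$$
{\cal M}^f_t=f(X_t)-f(X_0)-\int_0^tQf(X_u)\,du.
$$

\begin{lemma}\label{lem.young}
We have $\sup_tE[e^{\delta_0Z_t}]<\infty$. Almost surely, $Z_t=O(\log t)$ and $\int_0^t(1+Z_u)^4du=O(t)$.
\end{lemma}

\begin{pf}
Lemma \ref{lem.drift}(a) with $w\equiv1$ gives $QV\le-\epsilon V+C$, and so $\sup_tE[V(X_t)]<\infty$. Taking $\delta=\delta_0$ gives the first claim. For $t\in[k,k+1]$, $Z_t\le Z_k+A_{k+1}-A_k$. The right side has a uniformly bounded exponential moment, so the Borel--Cantelli lemma gives the second claim.

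Now take $\delta=\delta_0/(4K)$. The predictable quadratic variation of ${\cal M}^V$ grows at rate at most $C(1+Z)e^{\delta_0Z/2}$, which has bounded mean. So $E[({\cal M}^V_t)^2]\le Ct$. Doob's inequality and the Borel--Cantelli lemma along $t=2^k$ give ${\cal M}^V_t=O(t)$ almost surely. Finally, $\epsilon\int_0^tV(X_u)du\le V(X_0)+Ct+{\cal M}_t^V$.
\end{pf}

Let $H_t=\int_0^t(1+Z_u)^4/(1+N_u)\,du$. Let $B=\sum_mmI_m$, so that $I\le B\le KI$ and $Q_0B=-\mu I$. By \eqref{eq.approx},
\begin{equation}\label{eq.QB}
QB\le-\mu I+C(1+Z)\chi.
\end{equation}
In a polarized state, $B$ jumps at rate at most $\mu I+C\chi$, and by at most $K$. In any other state it jumps at rate at most $C\chi$, and by at most $K(1+Z)$. Therefore $\langle{\cal M}^B\rangle_t\le C(\int_0^tI_udu+H_t)$. By \eqref{eq.QB} and Lemma \ref{lem.slln}, almost surely,
$$
\mu\int_0^tI_udu\le O(1)+CH_t+o\Big(\int_0^tI_udu+H_t\Big).
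$$
It follows that $\int_0^tI_udu=O(1+H_t)$.

The process $N_t-A_t+S_t$ changes only when a seed contact causes no departure, or when a transfer between peers causes a departure. Each change has size one. By the list of transitions in Section \ref{sec:drift}, these events have intensity at most $C(I+\chi)$. Applying Lemma \ref{lem.slln} to their compensated counting process gives
\begin{equation}\label{eq.track}
N_t=A_t-S_t+O(1+H_t)\quad\mbox{almost surely.}
\end{equation}
By Proposition \ref{prop.HZ}, $N_t\to\infty$, so Lemma \ref{lem.young} gives $H_t=o(t)$. Then \eqref{eq.track} gives $N_t/t\to\lambda-U_s$. Using this and Lemma \ref{lem.young} again, $H_{2t}-H_t=O(1)$, so $H_t=O(\log t)$. This proves the expansion of $N_t$, and the central limit theorem follows from the one for $A-S$. Since $Z_t=O(\log t)$, the state is polarized at all large times, so $J_t$ is eventually constant.

It remains to find the limit law of the young peers. By uniform integrability, $E[(1+Z_t)^k/(1+N_t)]\to0$ for each $k$. So \eqref{eq.QB} gives $\frac d{dt}E[B_t]\le-\frac\mu KE[B_t]+o(1)$, and hence $E[I_t]\le E[B_t]\to0$. Let $u_t(\alpha)$ be the mean of $\varphi_\alpha(Y)$ at time $t$. By \eqref{eq.approx}, \eqref{eq.fac1}, and \eqref{eq.fac2},
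$$
\frac d{dt}u_t(\alpha)=-\mu|\alpha|u_t(\alpha)+\lambda\alpha_Ku_t(\alpha-e_K)+\mu\sum_{m<K}\alpha_mu_t(\alpha-e_m+e_{m+1})+o(1).
$$
Since $u_t(0)=1$, induction on $\|\alpha\|$ gives $u_t(\alpha)\to(\lambda/\mu)^{|\alpha|}$. This completes the proof of part (i).

\section{Proof of the equilibrium asymptotics if $\lambda<U_s$}\label{sec:stable}

This section proves Proposition \ref{prop.main}(ii). Take $\Lambda=[\lambda_0,U_s]$, so that $r=1/\rho$. We assume only that $\lambda\in\Lambda$ and that $X$ is positive recurrent, which is automatic if $\lambda<U_s$. Expectations refer to equilibrium. Equating the flows between populations $n-1$ and $n$ gives
\begin{equation}\label{eq.cut}
\lambda\pi_{n-1}=\pi_nE_n[d].
\end{equation}
So the task is to find $E_n[d]$ to within $O(n^{-2})$. We first bound the young and infected peers given $N=n$, and then compute their conditional means.

\subsection{Bounds given the population size}

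Let ${\cal W}(\eta)$ be the set of positive functions $w$ on $\{-1,0,1,\dots\}$ with $re^{-\eta}\le w(n+1)/w(n)\le re^\eta$ for all $n$. We will use the following observation. If $w\in{\cal W}(\eta/2)$ and $k\in\{1,2\}$, then $w(n)(n+n_1)^{-k}$ is in ${\cal W}(\eta)$ for a constant $n_1$ depending only on $\eta$. This weight is within constant factors of $w(n)(1+n)^{-k}$ for $n\ge0$.

\begin{lemma}\label{lem.weight}
There are $\delta_*,\eta_*>0$ such that, for $w\in{\cal W}(\eta_*)$ and $k=0,1,2$,
$$
E[w(N)e^{\delta_*Z};\,I\ge k]\le C\,E[w(N)(1+N)^{-k}].
$$
\end{lemma}

\begin{lemma}\label{lem.lower}
For each $\eta>0$ there is $\epsilon>0$ such that $\pi_n\ge\epsilon\pi_0\rho^ne^{-\eta n}$ for all $n$. For each $k$ there is $C_k$, not depending on $\lambda$, such that $\pi_k\le C_k\pi_0$.
\end{lemma}

These two lemmas are proved at the end of the section. They allow us to pass from weighted averages to a single value of $N$.

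\begin{lemma}\label{lem.local}
For $n\ge1$ and $k=0,1,2$,
\begin{equation}\label{eq.local}
E_n[e^{\delta_*Z};\,I\ge k]\le Cn^{-k}.
\end{equation}
Also, $\log\frac{\pi_n}{\rho\pi_{n-1}}=O(1/n)$.
\end{lemma}

\begin{pf}
Let $\eta=\eta_*/2$, $q_n=r^n\pi_n$, and $\bar q_n=\sum_{j\ge0}e^{-\eta|j-n|}q_j$. This sum is finite by Lemma \ref{lem.drift}(b), or trivially if $re^{-\eta}\le1$. We first show that $\bar q_n\le Cq_n$.

By \eqref{eq.cut} and \eqref{eq.dcrude},
$$
|q_j-q_{j-1}|=\frac{r^j}{U_s}\big|E[U_s-d;\,N=j]\big|\le Cr^jE[I+\chi;\,N=j].
$$
Apply Lemma \ref{lem.weight} with $k=1$ and $w(j)=r^je^{-\eta|j-n|}$, and again with $k=0$ and weight $w(j)/(j+n_1)$. This gives
$$
\sum_{j\ge1}e^{-\eta|j-n|}|q_j-q_{j-1}|\le C\sum_{j\ge0}e^{-\eta|j-n|}\frac{q_j}{1+j}.
$$
Write $q_j-q_n$ as a sum of increments and interchange the order of summation. This shows that $\sum_je^{-\eta|j-n|}|q_j-q_n|$ is at most a constant times the left side. Hence, for a constant $C'$,
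$$
\bar q_n\le Cq_n+C'\sum_{j\ge0}e^{-\eta|j-n|}\frac{q_j}{1+j}.
$$
The terms with $j\ge2C'$ contribute at most $\bar q_n/2$. By the two parts of Lemma \ref{lem.lower}, the remaining terms contribute at most $C\pi_0e^{-\eta n}\le Cq_n$. So $\bar q_n\le Cq_n$.

Next apply Lemma \ref{lem.weight} with $w(j)=r^je^{-2\eta|j-n|}$, keeping only the event $N=n$ on the left. Since $(1+n)/(1+j)\le1+|j-n|$,
$$
q_nE_n[e^{\delta_*Z};I\ge k]\le C\sum_je^{-2\eta|j-n|}\frac{q_j}{(1+j)^k}\le\frac{C\bar q_n}{(1+n)^k}\le\frac{Cq_n}{n^k}.
$$
This is \eqref{eq.local}. Together with \eqref{eq.cut} and \eqref{eq.dcrude}, it gives $\rho\pi_{n-1}/\pi_n=1+O(1/n)$. That proves the last claim for large $n$, and Lemma \ref{lem.lower} covers bounded $n$.
\end{pf}

By \eqref{eq.local}, the states that are not polarized have $P_n$-probability at most $Ce^{-\epsilon n}$. Their contribution to the mean of any polynomially bounded function is therefore $O(n^{-2})$.

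\subsection{The normal young peers}

If $f$ has finite support in $\cal S$, then $E[Qf]=0$. Fix $n\ge2$, and take $f=\one_{\{N=n\}}\varphi_\alpha(Y)$ with $\alpha\ne0$. Only states with $|N-n|\le1$ contribute. By \eqref{eq.approx} and Lemma \ref{lem.local}, replacing $Q$ by $Q_0$ and then dropping the transitions due to infected peers causes an error $O(\pi_n/n)$. Divide by $\pi_n$, and use
$$
\lambda\pi_{n-1}/\pi_n=U_s+O(1/n),\qquad U_s\pi_{n+1}/\pi_n=\lambda+O(1/n).
$$
By \eqref{eq.fac1} and \eqref{eq.fac2}, the bounded sequences $u_n(\alpha)=E_n[\varphi_\alpha(Y)]$ satisfy
\begin{multline*}
(U_s+\lambda+\mu|\alpha|)u_n(\alpha)-U_su_{n-1}(\alpha)-\lambda u_{n+1}(\alpha)\\
=U_s\alpha_Ku_{n-1}(\alpha-e_K)+\mu\sum_{m<K}\alpha_mu_n(\alpha-e_m+e_{m+1})+O(1/n).
\end{multline*}
We claim that
\begin{equation}\label{eq.poisson}
u_n(\alpha)=(U_s/\mu)^{|\alpha|}+O(1/n).
\end{equation}
This holds for $\alpha=0$. If it holds for smaller values of $\|\alpha\|$, then the right side of the recursion is $\mu|\alpha|(U_s/\mu)^{|\alpha|}+O(1/n)$. Lemma \ref{lem.diff}, applied to $\pm(u_n(\alpha)-(U_s/\mu)^{|\alpha|})$, then gives \eqref{eq.poisson}. Part (a) follows from \eqref{eq.local} and \eqref{eq.poisson}.

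\subsection{The infected peers and the exponent}

Let $v_n^m=P_n\{I=I_m=1\}$ for $1\le m\le K-1$, and let $v_n^K=0$. By \eqref{eq.local}, $v_n^m=O(1/n)$ and $E_n[I_m]=v_n^m+O(n^{-2})$. For $2\le m\le K$, let
$$
W_m=\sum_{c:\,J\notin c,\ |c|=K-m}x_ch_J(c,{\cal F},\x),\qquad\mbox{so that }0\le W_m\le Y_m.
$$
Use $E[Qf]=0$ with $f=\one_{\{N=n,\ I=I_m=1\}}$, and divide the states into three groups.
\begin{itemize}
\item States that are not polarized, or that have $I\ge2$, contribute $O(\pi_n/n^2)$, by Lemma \ref{lem.local}.
\item In polarized states with $I=0$, only the seed can create an infected peer. So $Qf=\one_{\{N=n\}}U_sW_{m+1}/n$. These states contribute $\pi_n(U_sE_n[W_{m+1}]/n+O(n^{-2}))$.
\item In polarized states with $I=1$, replacing $Q$ by $Q_0$ causes an error $O(\pi_n/n^2)$, by \eqref{eq.approx} and Lemma \ref{lem.local}. So, to that accuracy, these states contribute
$$
\lambda\pi_{n-1}v_{n-1}^m+(U_s+\mu)\pi_{n+1}v_{n+1}^m+\mu\pi_nv_n^{m+1}-(\lambda+U_s+2\mu)\pi_nv_n^m.
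$$
\end{itemize}
Dividing by $\pi_n$ gives
\begin{equation}\label{eq.v}
(\lambda+U_s+2\mu)v_n^m-U_sv_{n-1}^m-(\lambda+\mu\rho)v_{n+1}^m=\mu v_n^{m+1}+\frac{U_s}nE_n[W_{m+1}]+O(n^{-2}).
\end{equation}
The left side is the operator of Lemma \ref{lem.diff} with $\nu=\lambda+\mu\rho$ and $g=\mu(2-\rho)=\mu/\zeta$. It maps the sequence $1/n$ to $g/n+O(n^{-2})$.

Suppose the seed has profile $p$. Then $|W_m-p_mY_m|\le CZ^2/N$, so \eqref{eq.poisson} gives $E_n[W_m]=p_mU_s/\mu+O(1/n)$. Let
$$
\omega_m=\frac{U_s^2}{\mu^2}\sum_{l=m+1}^Kp_l\zeta^{l-m}.
$$
These numbers satisfy $\omega_K=0$ and $g\omega_m=\mu\omega_{m+1}+p_{m+1}U_s^2/\mu$. Apply Lemma \ref{lem.diff} with $k=2$ to $\pm(v_n^m-\omega_m/n)$, successively for $m=K-1,\dots,1$. The result is
\begin{equation}\label{eq.omega}
v_n^m=\omega_m/n+O(n^{-2}).
\end{equation}
By \eqref{eq.local} and \eqref{eq.poisson}, $E_n[Z]=(K-1)U_s/\mu+O(1/n)$ and $E_n[I\chi]=O(n^{-2})$. So \eqref{eq.dfine} gives
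\begin{equation}\label{eq.End}
E_n[d]=U_s-\frac{(K-1)U_s^2}{\mu n}+\mu\Big(v_n^1+\sum_{m=1}^{K-1}v_n^m\Big)+O(n^{-2}).
\end{equation}
By \eqref{eq.gamma}, $\omega_1+\sum_m\omega_m=(U_s/\mu)^2\sum_lp_lb_l$. Substituting \eqref{eq.omega} gives $E_n[d]=U_s(1-\gamma/n+O(n^{-2}))$. By \eqref{eq.cut}, with Lemma \ref{lem.local} covering bounded $n$,
$$
\log\frac{\pi_n}{\rho\pi_{n-1}}=\frac\gamma n+O(n^{-2}),\qquad n\ge1.
$$
Summing over $n$ gives $\log(\pi_n/(\pi_0\rho^n))=\gamma\log n+\log(\kappa/\pi_0)+O(1/n)$, with $|\log(\kappa/\pi_0)|\le C$. This proves part (c).

For an arbitrary useful policy, we still have $E_n[W_m]\le U_s/\mu+O(1/n)$. The same induction, using only upper bounds, gives $0\le v_n^m\le\omega_m/n+O(n^{-2})$, with $\omega_m$ computed for $p\equiv1$. Substituting these two bounds into \eqref{eq.End} proves part (b).

\subsection{Proofs of Lemmas \ref{lem.weight} and \ref{lem.lower}}

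\begin{pf} (Proof of Lemma \ref{lem.weight}.)
We prove the bound for each $k$ with its own constants $\delta_k$ and $\eta_k$, decreasing in $k$, and then take $\delta_*=\delta_2$ and $\eta_*=\eta_2$. For $k=0$, it follows from Lemmas \ref{lem.drift}(a) and \ref{lem.moment}, with $\eta_0=\delta_0/4$.

Let $k\in\{1,2\}$ and $\theta=\delta_{k-1}/(2K)$. Let $\delta\le\theta$, $\eta\le\min\{\theta/4,\eta_{k-1}/2\}$, and $w\in{\cal W}(\eta)$. Define
$$
f(n,y,i)=w(n)\exp\Big(\delta\sum_mmy_m+\theta\sum_mmi_m\Big)\one_{\{|i|\ge k\}}.
$$
No transition of $Q_0$ increases $|i|$, so $Q_0f=f=0$ if $|i|<k$. If $|i|\ge k$, then
\begin{align*}
\frac{Q_0f}f&\le\lambda(re^{\eta+K\delta}-1)+U_s(\rho e^\eta-1)+\mu|i|(e^\eta+e^{\eta-\theta}-2)\\
&\le U_s(e^{\eta+K\delta}-1)+\lambda(e^\eta-1)-\mu\sigma(\theta).
\end{align*}
Select $\delta=\delta_k$ and $\eta=\eta_k$ small enough that this is at most $-\mu\sigma(\theta)/2$.

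By \eqref{eq.approx}, $|Qf-Q_0f|\le C\chi w(N)e^{\delta_{k-1}Z/2}$. In a polarized state with $I\le k-2$, both $Qf$ and $Q_0f$ vanish, because a transition creates at most one infected peer. In a state that is not polarized, $\chi\le C(1+Z)^3(1+N)^{-k}$. Thus
$$
Qf\le-\epsilon f+Cw(N)e^{\delta_{k-1}Z}\Big(\frac{\one_{\{I\ge k-1\}}}{1+N}+\frac1{(1+N)^k}\Big).
$$
Apply Lemma \ref{lem.moment}. Bound the first term in parentheses by case $k-1$ with weight $w(n)/(n+n_1)$, and the second by case 0 with weight $w(n)/(n+n_1)^k$. This gives $E[f]\le CE[w(N)(1+N)^{-k}]$. Since $f\ge w(N)e^{\delta_kZ}\one_{\{I\ge k\}}$, the lemma follows.
\end{pf}

\begin{pf} (Proof of Lemma \ref{lem.lower}.)
From any state with $k$ peers, the probability that the system is empty one time unit later is bounded below by a positive constant depending on $k$. By stationarity, $\pi_k\le C_k\pi_0$.

For the lower bound, let $z=re^\eta$. Fix a piece $j$ and a constant $L$, and define
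$$
G=z^N(L-R)^+\,\one_{\{\text{no peer holds piece }j\}}.
$$
We show that $QG\ge0$ when $N\ge n_0$, for suitable constants $L$ and $n_0$. This is clear where $G=0$. Where $G>0$, let $Z'$ be the number of peers outside club $j$. Each of them lacks at least two pieces, so $Z'\le R\le KZ'$, and also $R<L$. The only transitions that can decrease $G$ are arrivals and uploads of piece $j$ by the seed. Downloads from club $j$ occur at rate $\mu Z'(1-Z'/N)$, and each increases $G$ by $z^N$. Hence
$$
\frac{QG}{z^N}\ge\big[\lambda(z-1)-U_s(1-1/z)\big](L-R)-\lambda zK-\frac{U_sZ'L}N+\mu Z'\Big(1-\frac{Z'}N\Big).
$$
The bracket equals $\lambda(z-1)(1-e^{-\eta})$, which is at least $\epsilon'=\lambda_0(e^\eta-1)(1-e^{-\eta})$. Let $n_0$ be an integer at least $\max\{2L,4U_sL/\mu\}$. For $N\ge n_0$, the last two terms add up to at least $\mu Z'/4\ge\mu R/(4K)$. Since $\lambda z=U_se^\eta$,
$$
QG/z^N\ge L\min\{\epsilon',\mu/(4K)\}-KU_se^\eta.
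$$
Select $L$ so that the right side is nonnegative.

Start from the state with $n_0+1$ peers, all in club $j$. For $n>n_0$, stop when $N$ reaches $n_0$ or $n+1$. The stopped process $G(X_t)$ is a bounded submartingale. So the probability $a$ of stopping at $n+1$ satisfies $Lz^{n_0+1}\le Lz^{n_0}+aLz^{n+1}$, and hence $a\ge\epsilon z^{-n}$.

An excursion from the empty state reaches such a starting state, for some $j$, with probability at least $\epsilon$. Indeed, it suffices that the first peer gets $K-1$ pieces from the seed, and that each of the next $n_0$ peers gets those pieces from the club, with no other transitions in between. So, for every $n$, an excursion reaches population $n+1$ with probability at least $\epsilon z^{-n}$. Excursions begin at rate $\lambda\pi_0$, and transitions from $n$ to $n+1$ occur at rate $\lambda\pi_n$. Therefore $\pi_n\ge\epsilon\pi_0z^{-n}$.
\end{pf}

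\section{Consequences and Discussion}\label{sec:discussion}

\subsection{Heavy Traffic}

Let $\lambda\uparrow U_s$ with the other parameters fixed. If the seed has profile $p$, then $\gamma=\gamma_1+O(1-\rho)$, where
$$
\gamma_1=\frac{U_s}\mu\sum_{m=2}^K(1-mp_m).
$$

\begin{corollary}\label{cor.heavy}
Suppose the seed has profile $p$, and let $\lambda\uparrow U_s$. If $\gamma_1>-1$, the equilibrium law of $(1-\rho)N$ converges, with all its moments, to the Gamma law with shape $1+\gamma_1$ and scale one. Otherwise, $E[N]$ is within constant factors of
$$
\begin{cases}
\big[(1-\rho)\log\frac1{1-\rho}\big]^{-1}&\text{if }\gamma_1=-1,\\
(1-\rho)^{-2-\gamma_1}&\text{if }-2<\gamma_1<-1,\\
\log\frac1{1-\rho}&\text{if }\gamma_1=-2,\\
1&\text{if }\gamma_1<-2.
\end{cases}
$$
\end{corollary}

\begin{pf}
For an integer $k\ge0$, let $\Sigma_k=\sum_{n\ge1}n^{\gamma+k}\rho^n$ and $a=\gamma_1+k$. Compare the sum with an integral, and use $(1-\rho)^{\gamma-\gamma_1}\to1$. If $a>-1$, then $\Sigma_k\sim\Gamma(a+1)(1-\rho)^{-a-1}$. If $a=-1$, then $\Sigma_k\sim\log\frac1{1-\rho}$. If $a<-1$, then $\Sigma_k$ has a finite positive limit. By the uniform bounds in Proposition \ref{prop.main}(ii), $E[N]$ is within constant factors of $\Sigma_1/\Sigma_0$, which gives the four cases displayed.

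If $\gamma_1>-1$, each $\Sigma_k$ tends to infinity, so the term $n=0$ and the relative error $O(1/n)$ in \eqref{eq.main} are negligible. Thus $E[N^k]\sim\Sigma_k/\Sigma_0$, and $E[((1-\rho)N)^k]\to\Gamma(\gamma_1+k+1)/\Gamma(\gamma_1+1)$. These moments determine the Gamma law.
\end{pf}

\subsection{Piece Selection Policies}

The corollary separates the standard policies. By Little's law, it does so for mean download times as well.
\begin{itemize}
\item Random useful selection has $\gamma_1=0$. For every $K$ and $\mu$, $(1-\rho)N$ is asymptotically exponential with mean one, as in an $M/M/1$ queue. For fixed $\rho<1$, however, $\gamma>0$, so the tail is heavier than that of the queue by a power of $n$.
\item Sequential and most abundant first selection have $\gamma_1=(K-1)U_s/\mu$. In heavy traffic, their mean population is $1+(K-1)U_s/\mu$ times that of random useful selection.
\item Rarest first has $\gamma_1=-K(K-1)U_s/(2\mu)$. Its mean population stays bounded as $\lambda\uparrow U_s$ if and only if $\mu<K(K-1)U_s/4$.
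\end{itemize}
Only the choices of the seed enter these formulas, so the gain from rarest first does not need the cooperation of the peers. No useful policy does essentially better.

\begin{corollary}
Let $P^*$ denote equilibrium probability when the seed uses rarest first and the peers use any fixed useful rule. For any useful policy and any $\lambda_0\in(0,U_s)$, there is $\epsilon>0$ such that $P\{N\ge n\}\ge\epsilon P^*\{N\ge n\}$ for all $n$ and all $\lambda\in[\lambda_0,U_s)$.
\end{corollary}

\begin{pf}
Let $\pi_n^*=P^*\{N=n\}$. By parts (b) and (c) of Proposition \ref{prop.main}(ii), the sequence $g_n=(\pi_n/\pi_n^*)\exp(C\sum_{k=1}^nk^{-2})$ is nondecreasing for a suitable $C$. The exponential factor is bounded, so
$$
P\{N\ge n\}\ge\epsilon\,\frac{E^*[g_N;N\ge n]}{E^*[g_N]}\ge\epsilon P^*\{N\ge n\}.
$$
The last step uses the fact that nondecreasing functions of $N$ are nonnegatively correlated.
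\end{pf}

These results are for fixed $K$, $\mu$, and $U_s$. We have not estimated how the constants depend on them. For a file with many pieces, $n$ may have to be very large, or $\rho$ very close to one, before the asymptotics are accurate.

\subsection{Relation to the Borderline Case}

The value $\gamma_1=0$ for random useful selection differs from what the heuristic in \cite[Section V-E]{HZ} suggests. That heuristic credits a seed contact with a young peer lacking $m$ pieces with $(m-1)/m$ extra departures on average. But with probability $(m-1)/m$ the contact delivers a common piece, and a departure is lost. The two effects cancel. Since Section \ref{sec:stable} applies whenever $\lambda\le U_s$ and an equilibrium exists, positive recurrence at $\lambda=U_s$ would give $\pi_n\sim\kappa n^{\gamma_1}$, and so would require $\gamma_1<-1$. Thus the positive recurrence conjectured there for small $\mu$ does not hold for random useful selection. We do not pursue the borderline case further.

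\section{Appendix}

\subsection{A moment bound}

The following is the standard drift bound on equilibrium means; see \cite{GZ}.

\begin{lemma}\label{lem.moment}
Suppose $X$ is positive recurrent. If $V$, $f$, and $g$ are nonnegative and $QV\le-f+g$, then $E[f]\le E[g]$ in equilibrium.
\end{lemma}

\begin{pf}
Start in the empty state, and let $\tau$ be the time of first return to it. Dynkin's formula, with localization and Fatou's lemma, gives $E\int_0^\tau f(X_t)dt\le E\int_0^\tau g(X_t)dt$, because $V(X_\tau)=V(X_0)$. Divide by $E[\tau]$.
\end{pf}

\subsection{The strong law for martingales}

\begin{lemma}[see \cite{Liptser}]\label{lem.slln}
Let $\cal M$ be a locally square integrable martingale with predictable quadratic variation $\langle{\cal M}\rangle$. Almost surely, ${\cal M}_t$ has a finite limit if $\langle{\cal M}\rangle_\infty<\infty$, and ${\cal M}_t/\langle{\cal M}\rangle_t\to0$ if $\langle{\cal M}\rangle_\infty=\infty$.
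\end{lemma}

\subsection{A difference inequality}

\begin{lemma}\label{lem.diff}
Let $0\le\nu\le C_0$, $\mu\le g\le C_0$, and $k\in\{1,2\}$. Define
$$
{\cal L}a_n=(U_s+\nu+g)a_n-U_sa_{n-1}-\nu a_{n+1}.
$$
If $|a_n|\le C_0$ for $n\ge1$ and ${\cal L}a_n\le C_0n^{-k}$ for $n\ge2$, then $a_n\le Cn^{-k}$ for $n\ge1$, where $C$ depends only on $C_0$, $\mu$, and $U_s$.
\end{lemma}

\begin{pf}
Since ${\cal L}(n^{-k})=gn^{-k}+O(n^{-k-1})$, there is $n_1\ge1$ such that ${\cal L}(n^{-k})\ge\mu n^{-k}/2$ for $n>n_1$. Let $C=\max\{C_0n_1^k,2C_0/\mu\}$ and $a_n'=a_n-Cn^{-k}$. Then $a_n'\le0$ for $n\le n_1$, and ${\cal L}a_n'\le0$ for $n>n_1$. If $s=\sup_na_n'$ were positive, the second inequality would give $(U_s+\nu+g)s\le(U_s+\nu)s$, which is impossible.
\end{pf}

\end{document}
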